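# A Maximum Principle for Total Variation Reconstruction in Planar Emission Tomography

Claude

*Autonomous unpublished manuscript*

**Keywords:** Positron Emission Tomography, Total Variation, Maximum Principle, Gibbs Phenomenon

**AMS classifications:** 35B50, 44A12, 62G05, 65J22

## Abstract

We ask whether total variation (TV) regularization can overshoot in planar tomography with data from all directions. For least squares with an angular weight $1/h$ and a nonnegativity constraint, we prove that the maximum principle holds for all inputs, possibly signed, if and only if $h$ is a norm. For unweighted, unconstrained least squares on the whole plane, with finely binned Poisson counts at exposure $N$, we prove a local version that needs only boundedness and compact support of the image. With high probability, and up to any fixed tolerance, a suitably regularized reconstruction lies between the extreme true values within distance $C(\log N/N)^{1/3}$. No method can improve the order of this distance. For the Poisson likelihood, with known positive background and slowly vanishing regularization, the answer depends on the body. Small lesions of arbitrary shape inside a uniform disc are asymptotically never overshot. In a sufficiently elongated ellipse with low background, some are overshot by a fixed amount.

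## 1 Introduction

Positron emission tomography (PET) is a quantitative method. A lesion is commonly summarized by its largest reconstructed value and by the region above a threshold. Both are corrupted if the reconstruction rings near edges, as likelihood reconstructions are known to do [18]. Jonsson, Huang and Chan [10] brought total variation (TV) regularization [16] to PET in the expectation that it would keep edges without ringing. They tested it through these two measurements, on small objects placed in a uniform disc. Our objective is to find out when this expectation is justified.

In denoising, the maximum principle follows by truncating the minimizer. In tomography, truncation can worsen the fit to the data, and much less is known. The closest result is due to Bredies, Iglesias and Mercier [1], who build on [2, 8]. They prove that TV minimizers are bounded. For a fixed object satisfying a source condition, and small deterministic noise, they also prove that the bound is uniform and that level sets above the true maximum disappear in the limit. Finer conclusions hold for smooth measurement kernels under a nondegenerate source condition [5]. However, source conditions fail for a square [2], and these results do not cover lesions at the resolution limit. The minimax theory of [6] concerns a multiscale variant of TV and $L^q$ losses with $q<\infty$. For denoising, there are pointwise bounds on a grid [20] and a weak maximum principle with a transport data term [14].

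We prove three kinds of results. All concern the exact TV functional in the plane, without a pixel grid.

- For nonnegative least squares with angular weight $1/h$, the maximum principle holds for all signed inputs exactly when $h$ is a norm. In that case no region obtained by thresholding overstates the activity it contains (Theorem 3.1).
- For unweighted, unconstrained least squares on the whole plane, the principle is local and survives finely binned Poisson noise. The estimates hold for every bounded image in the field of view, and they give minimax rates for shapes and for uniform error, including the logarithm (Theorem 3.2 and Section 4).
- For the Poisson likelihood with positive background and slowly vanishing regularization, small lesions are asymptotically not overshot at points where the sinogram of the body is Lipschitz and defines a norm. This covers the interior of a uniform disc (Theorem 3.3). The conclusion is false in a sufficiently elongated ellipse with low background (Theorem 3.4).

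The proofs compare a level set of the minimizer with its own translates. Deformed copies of a minimizer are used for another purpose in [3]. We average the translates against a measure obtained by truncating the backprojection kernel, a device from Riesz potential theory [12]. To absorb noise we retain a smooth part of this measure, in the spirit of the nonlinear maximum principles of [4]. A De Giorgi type differential inequality then localizes the estimate.

Section 2 describes the model and Section 3 states the theorems. Section 4 applies them to the measurement of objects. The main proofs are in Section 5, and the noise estimates are proved in the appendix.

**Notation:** $B(x,r)$ is an open disc, $B_r=B(0,r)$, and $D$ is the closed unit disc. The vector $x^\perp$ is $x$ rotated by a right angle. Suprema and infima are essential, $\operatorname{osc}=\sup-\inf$, and $u^*(x)=\lim_{r\to0}\sup_{B(x,r)}u$, so that $u\le u^*$ a.e. An unmarked norm is an $L^2$ norm. Positive constants $C,c$ may change from line to line. The total variation $TV(u)$ and the perimeter $\operatorname{Per}(G)$ are taken in the whole plane. We use the coarea and Gauss–Green formulas and the following standard inequalities for sets of finite area [15]:
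$$\operatorname{Per}(G)\ge2\sqrt{\pi|G|},\qquad |G\triangle(G+y)|\le|y|\operatorname{Per}(G),\qquad \operatorname{Per}(G\cap D)\le \operatorname{Per}(G).$$

## 2 Mathematical Formulation

Lines are indexed by $(s,\theta)\in\mathbf R\times S^1$, with measure $ds\,d\sigma$, where $\sigma$ is the uniform probability on $S^1$. The Radon transform and its adjoint are
$$Ru(s,\theta)=\int_{x\cdot\theta=s}u,\qquad R^*e(x)=\int e(x\cdot\theta,\theta)\,d\sigma(\theta).$$

The true intensity $f\ge0$ vanishes outside $D$. Let $N\ge2$ be the exposure and put
$$\varepsilon=\sqrt{\log N/N}.$$
Divide $\Sigma=[-1,1]\times S^1$ into $n\times n$ equal bins, where throughout
$$N^{2/3}\le n\le N.$$
A bar denotes averaging over bins, and $Pu=\overline{Ru}$. The counts in the bins $I$ are independent Poisson variables with means $N\int_I(Rf+b)$, where the constant $b\ge0$ is a known background rate. Let $Y$ equal the count divided by $N|I|$ on $I$. Then $\mathbf EY=Pf+b$ on $\Sigma$. Functions on $\Sigma$ are extended by zero.

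For $b>0$, the continuous form of the model in [10], with its smoothing parameter set to zero and the background included, is
$$\min\ \mathcal L(u)=\int_\Sigma\big(Pu-Y\log(Pu+b)\big)+\alpha TV(u),\qquad u\ge0,\quad u=0\text{ outside }D.\tag{1}$$
Minimizers exist by compactness. Our statements apply to all of them.

A *weight* is a positive, continuous, even function $h$ on $S^1$, extended to the plane by $h(\xi)=|\xi|h(\xi/|\xi|)$. The Fourier slice theorem gives
$$\int\frac{Ru\,Rw}{h(\theta)}=\frac1{(2\pi)^2}\int\frac{2}{h(\xi)}\hat u\,\overline{\hat w}\,d\xi=\int(\Gamma*u)\,w,\qquad \Gamma(x)=\frac1{\pi h(x^\perp)}.\tag{2}$$
The inverse of convolution with $\Gamma$ is the Fourier multiplier $L$ with symbol $h/2$. Let $X$ be the space of $u\in L^2(\mathbf R^2)$ with $\int|\hat u|^2/|\xi|<\infty$. By (2), $R$ extends to $X$. The Hardy–Littlewood–Sobolev inequality gives $\|Ru\|\le C\|u\|_{4/3}$. Hence $L^1\cap L^2\subset X$, the operator $R^*$ maps $L^2$ to $L^4$, and $\Gamma*u\in L^4$ for $u\in X$.

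For $b=0$, the least squares reconstruction solves
$$\min_{u\in X}\ \tfrac12\|Ru-Y\|^2+\alpha TV(u).\tag{3}$$
We also consider, for an arbitrary input $f\in X$, the weighted problem
$$\min_{u\in X,\ u\ge0}\ \frac12\int\frac{(Ru-Rf)^2}{h(\theta)}+\alpha TV(u).\tag{4}$$
Here $f$ may change sign, as filtered backprojections of noisy data do. Both functionals are strictly convex, and they are coercive on $X$ because $\|u\|\le C\,TV(u)$. Each therefore has a unique minimizer.

Problem (4) is the local model of (1). To second order, the likelihood weights each line by the inverse of its mean count, so near a point it acts as an angular weight. This observation is familiar from resolution analysis [7].

A *hot region* of $u$ is a subset $G$ of $F=\{u>\tau\}$, for some $\tau>0$, such that
$$\operatorname{Per}(G)+\operatorname{Per}(F\setminus G)=\operatorname{Per}(F).$$
Examples are $F$ itself and each of its measure-theoretic connected components.

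## 3 The Maximum Principle

We begin with the exact statement.

**Theorem 3.1** *Fix $\alpha>0$ and a weight $h$, and let $u$ denote the solution of (4). The following are equivalent.*

(i) *$h$ is convex on $\mathbf R^2$, that is, $h$ is a norm.*

(ii) *For every $f\in X$, every hot region $G$ of $u$ satisfies $\int_Gu\le\int_Gf$.*

(iii) *For every $f\in X$ and $\tau>0$, we have $\int(u-\tau)_+\le\int(f-\tau)_+$.*

(iv) *For every bounded $f\in X$, we have $\sup u\le\sup f$.*

The proof that (i) is necessary uses the constraint $u\ge0$ and allows signed inputs. The proof that it is sufficient also applies without the constraint.

The next theorem localizes the principle and includes the noise. The image need not have bounded variation.

**Theorem 3.2** *There is an absolute constant $C$ with the following property. Let $b=0$ and let $0\le f\le1$ be measurable and vanish outside $D$. With probability at least $1-1/N$, the following statements hold for the solution $u$ of (3), simultaneously for all $\alpha\ge C\varepsilon^{4/3}$. Put $\delta_0=C\varepsilon^{4/3}/\alpha$.*

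(a) *If $\delta_0\le\delta\le1$ and $\rho=C\delta^{-2}\sqrt\alpha$, then for a.e. $x$,*
$$\inf_{B(x,\rho)}f-\delta\ \le\ u(x)\ \le\ \sup_{B(x,\rho)}f+\delta.\tag{5}$$

(b) *Every hot region $G$ of $u$ satisfies*
$$\int_Gu\le\int_Gf+\delta_0|G|.\tag{6}$$

(c) *For every $\rho>0$ and a.e. $x$,*
$$|u(x)-f(x)|\le C\Big(\operatorname*{osc}_{B(x,\rho)}f+\frac{\alpha}{\rho^2}+\frac{\varepsilon^4}{\alpha^3}\Big).\tag{7}$$

For the likelihood we consider a fixed body $f_0$ containing small lesions. The weight seen from the point $x$ is
$$h_x(\theta)=Rf_0(x\cdot\theta,\theta)+b.$$

**Theorem 3.3** *Let $b>0$. Let $f_0\ge0$ be bounded, have bounded variation, and vanish outside $D$. Let $U$ be a compact subset of the interior of $D$. Assume that $Rf_0$ is Lipschitz in a neighborhood of the lines meeting $U$, and that the one-homogeneous extension of $\theta\mapsto Rf_0(x\cdot\theta,\theta)$ is convex for every $x\in U$.*

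*As $N\to\infty$, let $\alpha\to0$ and $\alpha/\varepsilon\to\infty$. Let the true images $f=f_N$ satisfy $0\le f\le M$ and differ from $f_0$ on subsets of $D$ of area $o(\alpha^{2/3})$. Then for each $\delta\in(0,1]$, with probability tending to one, every solution of (1) satisfies*
$$u(x)\le\sup_{B(x,\,C\delta^{-2}\sqrt\alpha)}f+\delta\qquad\text{for a.e. }x\in U.$$
*The constant $C$ depends only on $f_0$, $b$ and $M$.*

No regularity of the lesions is assumed. They may be much larger than a resolution cell, whose area is of order $\alpha$.

For the uniform disc $f_0=1_{B_r}$, the extension in the theorem is
$$2\sqrt{r^2|\xi|^2-(x\cdot\xi)^2}.$$
This is a norm whenever $|x|<r$, so $U$ can be any compact subset of $B_r$. This is the geometry of the test phantom in [10].

At the center of a uniform ellipse with axis ratio $\sqrt{1+k}$, the chord length is proportional to $l(\phi)=(1+k\sin^2\phi)^{-1/2}$. Differentiation gives $l+l''\ge(1-k)l^3$, with equality at $\phi=0$. Thus the theorem applies near the center if the ratio is below $\sqrt2$, and its hypothesis fails there if the ratio is above $\sqrt2$. For large ratios its conclusion can fail too.

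**Theorem 3.4** *There is an absolute constant $C_0$ with the following property. Let $f_0$ be the indicator of an ellipse in $D$ centered at $0$, let $b>0$, and assume that*
$$\max_{S^1}h_0>C_0\int h_0\,d\sigma.$$
*Let $\alpha\to0$ and $\alpha^{3/2}/\varepsilon\to\infty$. Then there are $c>0$ and images $0\le f_N\le3/2$, equal to $f_0$ outside $B_{\alpha^{2/5}}$, such that with probability tending to one every solution of (1) satisfies*
$$\sup_{B_{\alpha^{2/5}}}u\ \ge\ \sup f_N+c.$$

For semi-axes $1/2$ and $1/(2A)$ and background $b=1/A$, we have $\max h_0>1$ and $\int h_0\,d\sigma=O(A^{-1}\log A)$. The assumption therefore holds for large $A$. These examples satisfy every hypothesis of Theorem 3.3 near the center except convexity.

## 4 Object Size and Object Intensity

In this section $b=0$ and $u$ solves (3), with $f$ as in Theorem 3.2. Inequality (6) makes the reconstructed mean over a hot region, less $\delta_0$, a lower confidence bound for the true mean. This remains valid when the region, the threshold and $\alpha\ge C\varepsilon^{4/3}$ are all chosen after looking at the data.

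Inequality (5) shows that thresholding recovers shapes, even if they have corners and the intensities are not constant.

**Corollary 4.1** *Let $0\le\tau_0<\tau<\tau_1\le1$. Suppose that $f\ge\tau_1$ on a measurable set $E$ and $f\le\tau_0$ elsewhere. There are constants $C',C''$, depending only on the three levels, such that for $\alpha=C'\varepsilon^{4/3}$ the following holds with probability at least $1-1/N$. The sets $\{u>\tau\}$ and $E$ agree at almost every point farther than $C''(\log N/N)^{1/3}$ from $\partial E$.*

**Proof.** Apply (5) with $\delta=\delta_0=\frac12\min(\tau-\tau_0,\tau_1-\tau)$. ∎

**Corollary 4.2** *Let $0<\gamma\le1$, $\rho=\varepsilon^{2/(2\gamma+3)}$ and $\alpha=\varepsilon\sqrt\rho$. For large $N$, with probability at least $1-1/N$,*
$$|u(x)-f(x)|\le C(1+H)(\log N/N)^{\gamma/(2\gamma+3)}$$
*at almost every $x$ such that $f$ is $\gamma$-Hölder with constant $H$ on $B(x,\rho)$.*

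**Proof.** In (7), $\alpha/\rho^2=\varepsilon^4/\alpha^3=\rho^\gamma$. ∎

Minimax rates in tomography are classical [9, 11]. What is new here is that TV attains these two. We include the usual lower bound argument.

**Proposition 4.3** *Let $\tau_0>0$. If $c$ is small and $N$ is large, no estimator attains the accuracy $c(\log N/N)^{1/3}$ in Corollary 4.1 with probability at least $1/2$ for all admissible images. The same is true of the uniform error $c(\log N/N)^{\gamma/(2\gamma+3)}$ over images with $\gamma$-Hölder constant at most $2$.*

**Proof.** Take $f_0$ bounded below by a positive constant on $B_{1/2}$. Form $f_k$ by adding a bump of height $\eta$ in the $k$th of $K\asymp1/\rho$ disjoint discs of radius $\rho$ in $B_{1/4}$. The Kullback–Leibler divergence of the data under $f_k$ from the data under $f_0$ is at most
$$N\int\frac{(Pf_k-Pf_0)^2}{Pf_0}\le CN\|f_k-f_0\|_{4/3}^2\le CN\eta^2\rho^3.$$
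Choose $\eta^2\rho^3=c'\varepsilon^2$. In both cases below $\log K\asymp\log N$, so the divergence is at most $\frac1{10}\log K$ for small $c'$. By Fano's inequality [19], every rule for identifying $k$ errs with probability above $1/2$ for some $k$.

For shapes, let $f_0$ equal $\tau_1$ on a square in $B_{1/8}$, equal $\tau_0$ on the rest of $B_{1/2}$, and vanish elsewhere. The bumps are similar triangular teeth along one side, with $\eta=\tau_1-\tau_0$. For the uniform error, take $f_0=\frac12(1-|x|)_+$ and conical bumps with $\eta=\rho^\gamma$. In either case an estimate of the stated accuracy identifies $k$. ∎

The Gaussian prior, with which TV is compared in [10], behaves differently. Replace $TV(u)$ in (3) by $\int|\nabla u|^2$ and take exact data. Then $\hat u=\hat f/(1+\alpha|\xi|^3)$. At the edge of the indicator of a disc, rescaling by $\alpha^{1/3}$ gives the limiting profile $\Phi(x)=\int_{-\infty}^xk$, where $\hat k(\xi)=1/(1+|\xi|^3)$. The kernel $k$ is even and has second moment zero, so $\int_0^\infty x(1-\Phi)\,dx=0$. Since $\Phi(0)=1/2$, we get $\sup\Phi>1$. This overshoot does not vanish as $\alpha\to0$.

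## Conclusions

For complete planar data and unweighted least squares, TV obeys a local maximum principle down to the statistical resolution limit. Angular weights preserve the exact principle when they define a norm. The Poisson likelihood takes its weights from the body, and it can overshoot.

The likelihood results are less complete than those for least squares. Theorem 3.3 gives only an upper bound, concerns small lesions, and requires $\alpha\gg\varepsilon$. We have not determined the critical axis ratio between Theorems 3.3 and 3.4. Pixel grids, smoothed TV and detector blur are not treated.

## 5 Proof of the Maximum Principle

Let $\alpha g$ be the negative gradient of the data term at the minimizer. In problems (1), (3) and (4), respectively,
$$\alpha g=1_D\,R^*\Big(1_\Sigma\Big(\frac{Y}{Pu+b}-1\Big)\Big),\qquad \alpha g=R^*(Y-Ru),\qquad \alpha g=\Gamma*(f-u).$$
In each case $g\in L^4$. For a set $G$ of finite area and perimeter, put
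$$d(G)=\operatorname{Per}(G)-\int_Gg.$$
The first lemma is a form of the standard level set characterization [1, 2].

**Lemma 5.1** *In each of the three problems:*

(i) *$\int gw\le TV(w)$ whenever $0\le w\in L^1\cap L^2$.*

(ii) *$d(G)=0$ for every hot region $G$.*

(iii) *Let $\tau>0$, $G_r=\{u>\tau\}\cap B(x,r)$ and $V(r)=|G_r|$. Then $d(G_r)\le2V'(r)$ for a.e. $r$.*

*In problem (3), statement (iii) also holds for all but countably many $\tau<0$, and all statements hold for $(-u,-g)$.*

**Proof.** For (i), compare $u$ with $u+\lambda w$ and let $\lambda\downarrow0$. In problem (1) use $w1_D$, noting that $TV(w1_D)\le TV(w)$.

Now let $w=(u-\tau)_+$. For $0<\lambda<1$ the function $u-\lambda w$ is admissible, and the coarea formula gives $TV(u-\lambda w)=TV(u)-\lambda TV(w)$. Hence $\int gw\ge TV(w)$, that is,
$$\int_\tau^\infty d(\{u>\tau'\})\,d\tau'\le0.$$
Since $d\ge0$ by (i), the integrand vanishes at almost every positive level. By lower semicontinuity of the perimeter it vanishes at every positive level. If $G$ is a hot region in $F=\{u>\tau\}$, then $d(G)+d(F\setminus G)=d(F)=0$. This proves (ii).

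For (iii), write $B=B(x,r)$. By (i) and (ii),
$$\int_{F\cap B}g\ge\operatorname{Per}(F)-\operatorname{Per}(F\setminus B).$$
For a.e. $r$ we have the slicing formula [15]
$$\operatorname{Per}(F\cap B)+\operatorname{Per}(F\setminus B)=\operatorname{Per}(F)+2V'(r),$$
and (iii) follows.

Problem (3) has no constraint, so these arguments apply to $(-u,-g)$. If $\tau<0$ and $|\{u=\tau\}|=0$, they give $-\int_{F^c}g=\operatorname{Per}(F)$ and $-\int_{F^c\cup B}g\le\operatorname{Per}(F\setminus B)$. Subtraction gives the same lower bound for $\int_{F\cap B}g$. ∎

We next describe $L$. Every weight has the representation
$$h(\xi)=\int_{S^1}|\xi\cdot\theta|\,d\mu(\theta),$$
where $\mu$ is the distribution $\frac14(h+h'')$ on the circle, rotated by a right angle. For smooth $h$ this follows from two integrations by parts. The distribution $\mu$ is a positive measure exactly when $h$ is convex [17]. Let $\nu$ be the image of $(2\pi)^{-1}r^{-2}dr\,d\mu(\theta)$, $r\in\mathbf R$, under $y=r\theta$. The identity $|a|=\pi^{-1}\int_{\mathbf R}(1-\cos ar)r^{-2}dr$ gives
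$$\tfrac12h(\xi)=\int(1-\cos\xi\cdot y)\,d\nu(y),\qquad L\chi(0)=-\int\chi\,d\nu\quad\text{for }\chi\in C_c^\infty(\mathbf R^2\setminus\{0\}).\tag{8}$$
Both formulas hold when $h$ is smooth or convex. The second extends by approximation to every weight, with $\nu$ a distribution.

Call $h$ *$\kappa$-round* if $\kappa>0$, the function $h(\xi)-\kappa|\xi|$ is convex, and $h(\xi)\le|\xi|/\kappa$. In that case $h(\xi)\ge\kappa|\xi|$.

**Lemma 5.2** *Let $h$ be a norm and $t>0$. Put $j_t=(\Gamma-\frac1{\pi t})_+$ and $J_t=\int j_t=t\,|\{h\le1\}|$. There is an even probability measure $K_t$ such that, for $v\in X$, $\varphi=\Gamma*v$ and $|G|<\infty$,*
$$\int_Gj_t*v=\int\Big(\int_G\varphi-\int_{G+y}\varphi\Big)dK_t(y).\tag{9}$$
*If $h$ is $\kappa$-round, then $j_t$ vanishes outside $B_{t/\kappa}$. Moreover, with constants depending only on $\kappa$,*
$$K_t(|y|>r)\le Ct/r\quad(r>0),\qquad K_t\ge c\,t\,|y|^{-3}dy\quad\text{on }|y|>2t/\kappa.$$

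**Proof.** By (8) and the Lévy–Khintchine formula, $e^{-\lambda h/2}$ is the Fourier transform of an even probability density $p_\lambda$. Comparing Fourier transforms gives $\Gamma=\int_0^\infty p_\lambda\,d\lambda$. Hence $p_\lambda*\Gamma\le\Gamma$.

The function $\Gamma_t=\Gamma-j_t$ is the minimum of $\Gamma$ and a constant, so also $p_\lambda*\Gamma_t\le\Gamma_t$. Therefore
$$\frac{\Gamma_t-p_\lambda*\Gamma_t}{\lambda}=\frac1\lambda\int_0^\lambda p_{\lambda'}\,d\lambda'-\frac{j_t-p_\lambda*j_t}{\lambda}$$
is nonnegative. The right side shows that its integral is one. As $\lambda\to0$, its Fourier transform tends to the continuous function $1-\frac12h\hat j_t$. By Lévy's continuity theorem this is the transform of an even probability measure $K_t$. It follows that $\varphi-K_t*\varphi=j_t*v$, which gives (9).

Suppose that $h$ is $\kappa$-round. The support statement follows from $h(\xi)\ge\kappa|\xi|$. Outside the support of $j_t$, formula (8) gives $K_t=-Lj_t=j_t*\nu$. The measure $\mu$ has bounded mass and dominates $\kappa/4$ times arc length. Thus $\nu(|y|>r)\le C/r$ and $\nu\ge c|y|^{-3}dy$. Both bounds for $K_t$ follow, the first being trivial for $r\le2t/\kappa$. ∎

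**Proof of Theorem 3.1.** Assume (i) and let $G$ be a hot region. Apply (9) with $v=f-u$, so that $\varphi=\alpha g$. By Lemma 5.1,
$$\int_Gg=\operatorname{Per}(G)=\operatorname{Per}(G+y)\ge\int_{G+y}g$$
for every $y$. Hence $\int_Gj_t*(f-u)\ge0$. Since $j_t/J_t$ is an approximate identity as $t\to0$, (ii) follows.

If (ii) holds and $F=\{u>\tau\}$, then
$$\int(u-\tau)_+=\int_F(u-\tau)\le\int_F(f-\tau)\le\int(f-\tau)_+.$$
This is (iii). Taking $\tau>\sup f\ge0$ gives (iv).

Finally, suppose that $h$ is not convex. By (8) there is $0\le\chi_0\in C_c^\infty(\mathbf R^2\setminus\{0\})$ with $L\chi_0(0)>0$. Choose a smooth compactly supported field $z$ with $|z|\le1$ and $z(x)=x$ on the unit circle, and let $p=\operatorname{div}z$. Put $\chi(x)=A_1\chi_0(x/A_2)$. If first $A_2$ and then $A_1$ are large, we have $\chi=0$ and $L\chi\ge Lp+1$ on $B_1$. Define
$$u=M1_{B_1},\qquad f=u+\alpha L(p-\chi),\qquad M=\alpha+\alpha\sup|L(p-\chi)|.$$
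Then $f$ is bounded, belongs to $X$, and satisfies $\Gamma*(f-u)=\alpha(p-\chi)$. For admissible $w\ge0$ we have $\int(p-\chi)w\le TV(w)$, with equality at $w=u$. By convexity, $u$ solves (4). But $\sup f\le M-\alpha<\sup u$, so (iv) fails. ∎

We now allow an error in the relation between $g$ and $f-u$. Let $u$ solve (1) or (3), let $h$ be a $\kappa$-round weight, and put $\varphi=\Gamma*(f-u)$. Given a function $a\ge0$, call a set $G$ of finite area and perimeter *$a$-controlled* if
$$\Big|\int_G(\varphi-\alpha g)-\int_{G+y}(\varphi-\alpha g)\Big|\le a(|y|)\operatorname{Per}(G)\qquad\text{for all }y.\tag{10}$$

**Proposition 5.3** *There are constants $A,A'$, depending only on $\kappa$, with the following property. For $m>0$ and $0<\delta\le1$, put*
$$\ell=\sqrt{\alpha/m},\qquad t=A^{-2}\delta^{1/2}\ell,\qquad \rho=A'\delta^{-2}\ell,$$
*and assume that*
$$\bar a:=\int a(|y|)\,dK_t(y)\le A^{-4}\delta\alpha.\tag{11}$$

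(a) *Every $a$-controlled set satisfies*
$$\frac1{J_t}\int_Gj_t*(u-f)+\frac{4mt}{\kappa}\operatorname{Per}(G)\le\frac{\delta m}2|G|+\frac{\alpha}{J_t}d(G).\tag{12}$$

(b) *Suppose that all sets of finite perimeter in $B(x,\rho)$ are $a$-controlled. If $f\le S$ and $u\ge S-m$ on $B(x,2\rho)$, then $u^*(x)\le S+\delta m$.*

*In problem (3) the same statements hold for $(-u,-f,-g)$.*

**Proof.** (a) Let $r_1=A\delta^{-1/2}\ell$, which exceeds $2t/\kappa$ for large $A$. Take a smooth probability density $\omega$ supported in $r_1<|y|<2r_1$, with $\omega\le C/r_1^2$ and $\|\nabla\omega\|_1\le C/r_1$. By Lemma 5.2,
$$K_t\ge\vartheta\,\omega\,dy,\qquad \vartheta=ct/r_1=c\,\delta A^{-3}.$$
Lemma 5.1(i) gives $\int_{G+y}g\le\operatorname{Per}(G)$, and also
$$\int g\,(\omega*1_G)\le TV(\omega*1_G)\le C|G|/r_1.$$
Use the second bound for the part $\vartheta\omega$ of $K_t$, and the first for the remainder. From (9) and (10) we obtain
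$$\int_Gj_t*(u-f)\le\alpha d(G)-(\alpha\vartheta-\bar a)\operatorname{Per}(G)+C\alpha\vartheta|G|/r_1.$$
For large $A$, (11) gives $\bar a\le\alpha\vartheta/2$. Since $J_t\asymp t$,
$$\frac{\alpha\vartheta}{2J_t}\ge\frac{c\alpha}{r_1}=cA\,mt,\qquad \frac{C\alpha\vartheta}{r_1J_t}\le\frac{C\alpha}{r_1^2}=\frac{C\delta m}{A^2}.$$
Fixing $A$ large enough proves (12).

(b) Take a level $\tau>S+\delta m$ to which Lemma 5.1(iii) applies. Such levels come arbitrarily close to $S+\delta m$, since $S\ge0$ in problem (1). Let $G_r$ and $V(r)$ be as in that lemma, with $r\le\rho$.

On $G_r$ we have $u-f\ge\delta m$. On the rest of $B(x,2\rho)$ we have $u-f\ge\delta m-2m$. We may assume $t/\kappa\le\rho$, and then
$$\frac1{J_t}\int_{G_r}j_t*(u-f)\ge\delta mV(r)-\frac{2mt}{\kappa}\operatorname{Per}(G_r).$$
Insert this in (12), and use Lemma 5.1(iii), the isoperimetric inequality and $\alpha=m\ell^2$. The result is
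$$V'\ge\frac{ct}{\ell^2}\big(\delta V+t\sqrt V\big)\qquad\text{a.e. on }(0,\rho).$$
Suppose that $V(r)>0$ for every $r>0$. Dividing by $\sqrt V$ and integrating gives
$$\delta\sqrt{V(\rho)}+t\ge t\exp(c\,\delta t\rho/\ell^2).$$
Keeping only the cubic term of the exponential,
$$\sqrt{V(\rho)}\ge\frac{t}{6\delta}\Big(\frac{c\,\delta t\rho}{\ell^2}\Big)^3=\frac{c^3A'^2}{6A^8}\,\rho.$$
For large $A'$ this contradicts $V(\rho)\le\pi\rho^2$. Hence $V(r)=0$ for some $r>0$, and $u^*(x)\le\tau$. ∎

To verify (10) we write backprojections as divergences. Put $\psi_x(s,\theta)=\theta\,1_{\{s\le x\cdot\theta\}}$. For $e\in L^2(\Sigma)$, the field $Q[e](x)=\int_\Sigma\psi_xe$ is bounded and continuous, and $\operatorname{div}Q[e]=R^*e$. Hence
$$\int_GR^*e=\int_{\partial^*G}Q[e]\cdot\mathbf n,\tag{13}$$
where $\mathbf n$ is the outer normal on the reduced boundary.

The curve $s=x\cdot\theta$ consists of two monotone arcs, so it meets at most $Cn$ bins. It follows that
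$$\|\psi_x-\overline{\psi_x}\|_{L^1(\Sigma)}\le C/n.\tag{14}$$
The same holds for $\psi_x/h$ if $h$ is $\kappa$-round, because $1/h$ is then Lipschitz on $S^1$. If $w$ has bounded variation and vanishes outside $D$, the Gauss–Green formula on half-planes gives $Rw=-\int\psi_x\cdot dDw(x)$. Consequently
$$\|Rw\|_\infty\le TV(w),\qquad \|(P-R)w\|^2\le C\,TV(w)^2/n.\tag{15}$$

The following lemma is proved in the appendix.

**Lemma 5.4** (i) *Let $b=0$ and $0\le f\le1$. With probability at least $1-1/N$, the field $q=Q[Y-Rf]$ satisfies*
$$|q(x)-q(x')|\le C\big(\varepsilon|x-x'|^{1/2}+\varepsilon^{4/3}\big)\qquad\text{for all }x,x'\in\mathbf R^2.$$

(ii) *Let $b>0$, $0\le f\le M$ and $W=Y-Pf-b$. Put*
$$Z=\sup_w\Big|\int_\Sigma W\log(Pw+b)\Big|+\sup_{w,x}\Big|Q\Big[\frac W{Pw+b}\Big](x)\Big|,$$
*where $w\ge0$ vanishes outside $D$ and $TV(w)\le T$. Then $\mathbf EZ\le C(b,M,T)\,\varepsilon$.*

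**Proof of Theorem 3.2.** Work on the event of Lemma 5.4(i), with $h(\xi)=|\xi|$ and $\kappa=1$. We have $\alpha g-\varphi=\operatorname{div}q$. By (13), every set of finite area and perimeter is $a$-controlled with $a(r)=C(\varepsilon\sqrt r+\varepsilon^{4/3})$. The tail bound for $K_t$ gives $\bar a\le C(\varepsilon\sqrt t+\varepsilon^{4/3})$. Thus (11) holds whenever
$$\delta^3\alpha^3\min(m,1)\ge C_1\varepsilon^4,\tag{16}$$
with $C_1$ absolute. The constant in the theorem is taken large enough for each use of (16) below.

We first bound $u$. If $F=\{u>\tau\}$ with $\tau>0$, then
$$2\sqrt{\pi|F|}\le\operatorname{Per}(F)=\int_Fg\le\|g\|_4|F|^{3/4}.$$
So $|F|$ is either zero or bounded below independently of $\tau$. Since $u\in L^2$, it is bounded above, and likewise below. Apply Proposition 5.3(b) to both signs, with $S=1$, $m=\|u\|_\infty+1$ and $\delta=1/2$. This gives $\|u\|_\infty\le1+\frac12(\|u\|_\infty+1)$, so $\|u\|_\infty\le3$.

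For (a), apply Proposition 5.3(b) to both signs with $m=4$, with $\delta/4$ in place of $\delta$, and with $S$ the local supremum of $\pm f$.

For (b), use (12) with $m=4$, $\delta=\delta_0/2$ and $d(G)=0$. Since $|u-f|\le m$,
$$\Big|\int_G(u-f)-\frac1{J_t}\int_Gj_t*(u-f)\Big|\le mt\operatorname{Per}(G).$$
The perimeter term in (12) absorbs this difference, and (6) follows.

For (c), let $x$ be a Lebesgue point of $f$ and $u$, and put
$$m_*=C_2\Big(\operatorname*{osc}_{B(x,\rho)}f+\frac\alpha{\rho^2}+\frac{\varepsilon^4}{\alpha^3}\Big),$$
with $C_2$ large. Suppose that $m\ge m_*$ and $|u-f(x)|\le m/2$ on $B(x,r)$, where $r\le\rho$. Apply Proposition 5.3(b) to both signs, with $\delta=1/8$ and $S=\pm f(x)+m/8$. Condition (16) holds, and we get
$$|u-f(x)|\le m/4\qquad\text{on }B\big(x,r-C\sqrt{\alpha/m}\big).$$
Start with $m=8$ and $r=\rho$, and halve $m$ until $m<m_*$. The total loss of radius is a geometric sum, bounded by $C\sqrt{\alpha/m_*}\le\rho/2$. Hence $|u-f(x)|\le m_*$ on $B(x,\rho/2)$, which gives (7). ∎

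**Proof of Theorem 3.3.** We may assume $M\ge1$. Let $T=TV(f_0)+1$. By Lemma 5.4(ii) and Markov's inequality, $Z=o(\alpha)$ on events of probability tending to one. All estimates below are uniform on these events. Note also that $1/n\le C\varepsilon^{4/3}=o(\alpha)$.

*Step 1: the residual.* Up to a constant,
$$\mathcal L(w)=\mathcal D(w)-\int_\Sigma W\log(Pw+b)+\alpha TV(w),$$
where
$$\mathcal D(w)=\int_\Sigma\Big(Pw-Pf-(Pf+b)\log\frac{Pw+b}{Pf+b}\Big).$$
For admissible $w$ with $TV(w)\le T$, we have $0\le Pw\le T$ by (15). On this range $\mathcal D$ is strongly convex as a function of $Pw$, and $\mathcal D(w)\asymp\|P(w-f)\|^2$. Moreover,
$$\|R(f-f_0)\|\le C\|f-f_0\|_{4/3}=o(\sqrt\alpha).$$
Hence $TV(w)\le T$ and $\mathcal L(w)\le\mathcal L(f_0)$ imply
$$c\|P(w-f)\|^2+\alpha TV(w)\le\alpha TV(f_0)+o(\alpha).\tag{17}$$

By convexity, $\mathcal L\le\mathcal L(f_0)$ on the segment from $f_0$ to $u$. For large $N$, (17) excludes any point of this segment with $TV(w)=T$. Thus $TV(u)<T$, and (17) holds for $u$. With (15), this gives $\|R(u-f_0)\|\to0$, so $u\to f_0$ as distributions by (2). Lower semicontinuity gives $TV(u)\ge TV(f_0)-o(1)$. Returning to (17),
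$$\Delta:=\|P(u-f)\|=o(\sqrt\alpha).$$

*Step 2: freezing the weight.* Fix $x_0\in U$ and let $h=h_{x_0}$. Since $b>0$, this weight is $\kappa$-round with $\kappa$ depending only on $f_0$ and $b$. The Lipschitz assumption and the boundedness of $Rf_0$ give
$$|Rf_0(s,\theta)+b-h(\theta)|\le C|s-x_0\cdot\theta|\qquad\text{on }\Sigma.\tag{18}$$
Put $e=Y/(Pu+b)-1=(W+P(f-u))/(Pu+b)$ on $\Sigma$. Then $e-R(f-u)/h=e_1+e_2+e_3$, where
$$e_1=\frac W{Pu+b},\qquad e_2=\frac{(P-R)(f-u)}h,\qquad e_3=P(f-u)\Big(\frac1{Pu+b}-\frac1h\Big).$$
Therefore
$$\varphi-\alpha g=-R^*(e_1+e_2+e_3)+1_{D^c}R^*e.\tag{19}$$

We have $|Q[e_1]|\le Z$. By the weighted form of (14),
$$|Q[e_2](x)|=\Big|\int_\Sigma\big(\overline{\psi_x/h}-\psi_x/h\big)R(f-u)\Big|\le C/n.$$
If $|x-x_0|\le r$, then $\psi_x-\psi_{x_0}$ is supported in the strip $|s-x_0\cdot\theta|\le r$. By Step 1, (15) and (18), the $L^2$ norm of $Pu+b-h$ on the part of this strip in $\Sigma$ is at most $C(\sqrt\alpha+\min(r,1)^{3/2})$. The Cauchy–Schwarz inequality gives
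$$|Q[e_3](x)-Q[e_3](x_0)|\le C\Delta\big(\sqrt\alpha+\min(r,1)^{3/2}\big).$$

Use the parameters of Proposition 5.3 with $m=M$ and tolerance $\delta/M$. Then $t,\rho=O(\sqrt\alpha)$. Let $G\subset B(x_0,\rho)$. The last term of (19) vanishes on $G$, and it vanishes on $G+y$ unless $|y|\ge c$. Since $|Q[e]|\le Z+C\Delta$, formula (13), applied to $G+y$ and to $(G+y)\cap D$, gives
$$\Big|\int_{(G+y)\setminus D}R^*e\Big|\le C(Z+\Delta)\operatorname{Per}(G).$$
Constant fields contribute nothing to (13). Collecting the bounds, $G$ is $a$-controlled with
$$a(r)=o(\alpha)+C\Delta\min(\rho+r,1)^{3/2}.$$
The tail bound for $K_t$ now yields
$$\bar a\le o(\alpha)+C\Delta(\rho^{3/2}+t)=o(\alpha),$$
uniformly in $x_0\in U$. Thus (11) holds for large $N$. With $S=\sup_{B(x_0,2\rho)}f$ we have $u\ge0\ge S-M$, and Proposition 5.3(b) completes the proof. ∎

It remains to construct an overshoot. We place a small disc in a trough of a stripe pattern, which the reconstruction erases.

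**Proof of Theorem 3.4.** Let $h=h_0$, which is smooth on $S^1$, and let $\theta_0$ maximize it there.

*Step 1: a calibrating field.* Fix a cutoff $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on $B_2$. Put
$$z_1(x)=\frac{2x}{1+|x|^2},\qquad \zeta(x)=-\theta_0\sin(\theta_0\cdot x),\qquad z=\chi(\cdot/k)\,\zeta+\chi\,(z_1-\zeta).$$
For large $k$, the field $z$ is smooth and compactly supported, $|z|\le1$, and $z(x)=x$ on the unit circle.

The Fourier transform of $\operatorname{div}(\chi(z_1-\zeta))$ is bounded by $C(1+|\xi|)^{-4}$, with $C$ absolute. Hence
$$|L\operatorname{div}(\chi(z_1-\zeta))|\le C\int h\,d\sigma.$$
As $k\to\infty$, the Fourier transform of $\chi(\cdot/k)\zeta$ concentrates at $\pm\theta_0$, and
$$L\operatorname{div}(\chi(\cdot/k)\zeta)\to-\tfrac12h(\theta_0)\cos(\theta_0\cdot x)$$
uniformly on $B_1$. Since $\cos1>1/2$, a large absolute $C_0$ allows us to fix $k$ so that $p=\operatorname{div}z$ satisfies $Lp\le-c_1<0$ on $B_1$. The function $Lp$ is smooth. By (8), both it and its gradient are $O(|x|^{-3})$.

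*Step 2: the image.* Let $\lambda=\frac12(c_1+\sup|Lp|)^{-1}$ and $r=\sqrt{\alpha/\lambda}$. For large $N$ define
$$w=f_0+\tfrac12\,1_{B_r},\qquad v(x)=\lambda(Lp)(x/r),\qquad f=w+v\,1_{B_{\alpha^{2/5}}}.$$
We have $|v|\le\frac12-\lambda c_1$ everywhere and $v\le-\lambda c_1$ on $B_r$. Thus
$$0\le f\le\tfrac32-\lambda c_1.\tag{20}$$
By scaling, $\Gamma*v=\alpha\operatorname{div}[z(\cdot/r)]$.

Let $z_0$ be a smooth compactly supported field with $|z_0|\le1$ that vanishes near $0$ and equals the outer normal on the boundary of the ellipse. For large $N$, the field $z_0+z(\cdot/r)$ has length at most one and equals the outer normal on both jump curves of $w$. Pairing its divergence with $u$ and $w$, and using (2), gives
$$\alpha TV(u)-\alpha TV(w)\ge\int\frac{Rv}{h}R(u-w)-C\alpha\Delta',\qquad \Delta':=\|R(u-w)\|.$$

*Step 3: comparison with $w$.* Work on events of probability tending to one on which $Z=o(\alpha^{3/2})$. Step 1 of the preceding proof did not use convexity of the weights, so $TV(u)\le T$. Also $TV(w)\le T$ for large $N$. Combine the last inequality with $\mathcal L(u)\le\mathcal L(w)$, the strong convexity of $\mathcal D$, and (15). We obtain
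$$c\Delta'^2\le\Big(\Big\|\frac{P(f-w)}{Pw+b}-\frac{Rv}h\Big\|_{L^2(\Sigma)}+C\alpha\Big)\Delta'+2Z+\frac Cn.\tag{21}$$

Here $Z+1/n=o(r^3)$, $\alpha=o(r^{3/2})$ and $\|Rv\|=O(r^{3/2})$. Since $TV(f-w)$ is bounded and $\alpha^{2/5}/r\to\infty$,
$$\|P(f-w)-Rv\|\le Cn^{-1/2}+C\big\|v\,1_{\{|x|>\alpha^{2/5}\}}\big\|_{4/3}=o(r^{3/2}).$$
The function $P(f-w)$ is supported in $|s|\le\alpha^{2/5}+2/n$, and there $Pw+b-h\to0$ uniformly. So the norm in (21) is $o(r^{3/2})$, and hence $\Delta'=o(r^{3/2})$.

Let $\omega$ be a smooth probability density supported in $B_1$, and put $\omega_r=r^{-2}\omega(\cdot/r)$. By (2),
$$\Big|\int(u-w)\,\omega_r\Big|\le Cr^{-3/2}\Delta'\to0.$$
Thus $\sup_{B_r}u\ge\frac32-o(1)$. With (20), this proves the theorem with $c=\lambda c_1/2$. ∎

## A Estimates for the Counting Noise

**Proof of Lemma 5.4.** Project $x$ onto the closed disc of radius $N^3$, and round the result to a point $x^\circ$ of a fixed $N^{-3}$-net of that disc with at most $CN^{12}$ points. Then
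$$|x^\circ-x'^\circ|\le|x-x'|+2N^{-3},\qquad \|\psi_x-\psi_{x^\circ}\|_{L^1(\Sigma)}\le CN^{-3}.$$
For the second bound, note that the projection changes $\psi_x$ on $\Sigma$ only where $|\theta\cdot x|\le N^{-3}|x|$. Each bin has measure at least $2N^{-2}$, so
$$\big\|\overline{\psi_x}-\overline{\psi_{x^\circ}}\big\|_\infty\le C/N.\tag{22}$$

(i) We have
$$q(x)=\int_\Sigma\overline{\psi_x}\,(Y-Pf)+\int_\Sigma(\overline{\psi_x}-\psi_x)Rf.$$
The second term is at most $C/n$, by (14) and $Rf\le2$. Consider the increment of the first term between net points $x$ and $x'$. Each of its components is a weighted sum of independent centered Poisson variables. The weights are at most $1/N$, and the variance is at most
$$\frac2N\|\psi_x-\psi_{x'}\|^2\le\frac{2|x-x'|}{N}.$$
By Bernstein's inequality and a union bound, with probability at least $1-1/N$, all these increments are at most $C(\varepsilon|x-x'|^{1/2}+\varepsilon^2)$, and also $\int Y\le C$. By (22), passing to arbitrary points adds at most $C/N$. Since $\varepsilon^2+1/N+1/n\le C\varepsilon^{4/3}$, statement (i) follows.

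(ii) For a class $\mathcal F$ of functions that are constant on bins, put
$$\mathcal R(\mathcal F)=\mathbf E\sup_{F\in\mathcal F}\Big|\frac1N\sum_i\eta_iF(I_i)\Big|.$$
Here $I_i$ is the bin of the $i$th count, and the $\eta_i$ are independent random signs. The difference of two independent copies of the counts is a randomly signed Poisson process of twice the intensity. Jensen's inequality therefore gives
$$\mathbf E\sup_{F\in\mathcal F}\Big|\int_\Sigma WF\Big|\le2\mathcal R(\mathcal F).$$

Let $\mathcal F_1$ consist of the functions $\theta'\cdot\overline{\psi_x}$ with $|\theta'|\le1$. The expected number of counts is $O(N)$. Hence (22) and the maximal inequality for finitely many Rademacher sums, applied to each component, give $\mathcal R(\mathcal F_1)\le C\varepsilon$.

By the representation preceding (15), the functions $Pw$ lie in $T$ times the closed convex hull of $\mathcal F_1$. Their class therefore has $\mathcal R\le CT\varepsilon$, and they take values in $[0,T]$.

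The contraction principle [13, Theorem 4.12] states that composition with a Lipschitz function vanishing at zero multiplies $\mathcal R$ by at most twice the Lipschitz constant. Adding a fixed constant to all functions increases $\mathcal R$ by $O(N^{-1/2})$. Thus the classes $\{\log(Pw+b)\}$ and $\{1/(Pw+b)\}$ have $\mathcal R\le C\varepsilon$.

Finally, write $4F_1F_2=(F_1+F_2)^2-(F_1-F_2)^2$ and apply the contraction principle to the square on a bounded interval. This gives the same bound for the components of $\overline{\psi_x}/(Pw+b)$, and (ii) follows. ∎
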